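# What Happens after the Limiting Diffusion of SGD Settles? A Hierarchy on All Polynomial Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Arora showed that, near a manifold of minimizers, $\Theta(\eta^{-2})$ steps of stochastic gradient descent (SGD) with learning rate $\eta\to0$ converge to a diffusion. That diffusion may settle without determining the learned model. We extend their theorem from $\eta^{-2}$ to $\eta^{-m}$ steps, for every integer $m$ and arbitrary smooth noise.

At each earlier scale $\eta^{-j}$, the limiting diffusion may contract in some directions, equilibrate in others, and leave the rest frozen. If the contraction holds in the moment of order $2(m-j)$, the remaining variables converge to a new diffusion at scale $\eta^{-m}$. This order is optimal for all $2\le j<m$. We compute the limit at scale $\eta^{-3}$. As an application, label noise SGD on a quadratic network learns an orthonormal teacher in $\mathbb R^d$ from $d$ samples in $O(\eta^{-3})$ steps. The flattest minimizer reached at scale $\eta^{-2}$ is wrong, for almost every initialization, even with $d(d+1)/2-1$ samples.

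## 1 Introduction

Gradient noise keeps changing a model long after the training loss has stopped decreasing. We study this effect for the iteration
$$x_\eta(k+1)=x_\eta(k)-\eta\,g_{\xi_k}(x_\eta(k)),\qquad g_\xi=\nabla L+\sqrt\Xi\,\sigma_\xi .\tag{1}$$
Here $L:\mathbb R^D\to\mathbb R$ is the loss, the $\xi_k$ are independent and uniform on $\{1,\dots,\Xi\}$, and $\mathbb E_\xi\sigma_\xi=0$.

For $\eta^{-1}$ steps, SGD follows gradient flow towards a manifold $\Gamma$ of minimizers. Building on Katzenberger (1991), Li, Wang and Arora (2022), henceforth LWA, proved that for $\eta^{-2}$ steps it follows a diffusion on $\Gamma$. With label noise, this diffusion is the gradient flow of the sharpness $\operatorname{tr}\nabla^2L$.

The flattest minimizers can themselves form a large manifold, and they need not all generalize (Wen, Li and Ma, 2023). For other noise, the limiting diffusion may have conserved quantities. In both cases the LWA limit freezes some variables, and it does not tell us how SGD eventually moves them. This paper describes that later motion.

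### 1.1 Intuitive explanation of the later phases

The following heuristic is not used in the proofs. Suppose the diffusion at scale $\eta^{-j}$ is attracted to a submanifold. SGD does not reach that submanifold exactly, because terms of the next order keep it at a typical distance of about $\sqrt\eta$. These fluctuations move the frozen variables at scale $\eta^{-j-1}$.

The attraction may itself be noisy. The distance then behaves like the solution of a linear SDE with multiplicative noise, and has a power tail with some exponent $p^*$. An excursion of size one occurs with probability about $\eta^{p^*/2}$ in each block of $\eta^{-j}$ steps. There are $\eta^{-(m-j)}$ blocks before step $\eta^{-m}$. This suggests that the description survives to that step when $p^*>2(m-j)$.

### 1.2 Our approach: a reduction that can be repeated

Katzenberger's theorem cannot simply be applied again. Its conclusion discards the lower-order terms that drive the next phase, and it requires the fast motion to be deterministic. We instead carry a finite expansion of the generator from each scale to the next, and test it against occupation measures of SGD.

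The expansion contains operators of high order, and only finitely many moments are stable. The main difficulty is to show that the fluctuations still have size $\sqrt\eta$ at every level. We deduce this from the positivity of a killed version of SGD, together with the fact that its moments expand in integer powers of $\eta$.

Our **contributions** are the following.

1. Section 4 proves a limit theorem for $\eta^{-m}$ steps (Theorem 4.2), shows that its moment condition is optimal (Theorem 4.3), and gives a formula for $m=3$.
2. Section 5 treats conserved quantities and label noise. Among the flattest minimizers, the noise of label noise SGD is generated by Lie brackets of the sample gradients.
3. Section 6 shows that the third phase can reduce the sample complexity from order $d^2$ to $d$.

## 2 Related Works

**Limiting dynamics near minimizers.** Blanc et al. (2020) and Damian et al. (2021) identified the sharpness regularizer of label noise. After LWA, Gu et al. (2023) proved a quantitative error bound and treated Local SGD. Wang et al. (2023) treated momentum, and Li, Wen and Lyu (2025) and Zhang et al. (2026) treated Adam. Shalova et al. (2024) found two time scales for general noise injection, of which the slower is that of LWA. At a fixed noise level, these limit theorems all stop at $\eta^{-2}$ steps.

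**Slower motion.** The closest prediction is due to Pashakhanloo and Koulakov (2023). By formal approximation and simulation, they found a diffusion of rate $\eta^3$ along the rotational symmetry of a two-layer linear network. Their mechanism, tangent noise proportional to the normal fluctuation, is the one behind Corollary 5.2. Lie brackets of gradients also appear in the work of Li, Wang, Lee and Arora (2022) on deterministic gradient flow.

**Averaging and moment stability.** Our correctors follow the perturbed test function method of Kurtz (1973) and Papanicolaou, Stroock and Varadhan (1977). Moment stability and homogeneous Lyapunov functions for linearized diffusions are classical (Arnold, 1984; Baxendale and Stroock, 1988). Freidlin and Koralov (2024) and Koralov and Liu (2026) obtain polynomial metastable time scales for nondegenerate perturbations of a given diffusion with invariant surfaces. Our counterexample uses the same kind of escape. In our setting, the successive diffusions and their possibly degenerate perturbations must first be extracted from (1).

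## 3 Notation and Preliminaries

**Assumption 3.1.** The functions $L$ and $\sigma_\xi$ are $C^\infty$.

This assumption is in force throughout. Manifolds are smooth and have no boundary, and submanifolds are embedded. Distances on a manifold refer to a fixed embedding in Euclidean space. Bounds $O(\cdot)$ are uniform on compact sets.

The transition operator of (1) satisfies
$$P_\eta F=F+\sum_{i=1}^m\eta^i\mathcal L_iF+O(\eta^{m+1}),\qquad \mathcal L_iF=\frac{(-1)^i}{i!}\,\mathbb E_\xi\,\partial^iF[g_\xi,\dots,g_\xi].\tag{2}$$
A *diffusion generator* is an operator that has the form $\mathcal A=\frac12a:\partial^2+b\cdot\partial$ in coordinates, with smooth coefficients and $a\succeq0$. Flows are included.

### 3.1 Manifolds on which a diffusion settles

Let $\mathcal A$ be a diffusion generator on $M$, and let $N\subset M$ be a submanifold. Let $\beta:N\to M'$ be a fibre bundle with compact connected fibres. We say that $\mathcal A$ *settles along* $\beta$ if, for every fibre $S$:

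- $S$ is invariant, meaning that $\mathcal Ah$ vanishes on $S$ whenever $h$ does;
- the operator induced on $S$ is elliptic.

If the fibres are points, this just says that $N$ consists of rest points.

Identify a tubular neighborhood of $N$ with part of the normal bundle. Use coordinates $\theta$ along the fibres of $\beta$, $y$ on $M'$, and $z$ in the normal directions, and put $w=(y,z)$. Invariance gives $b^w=0$ and $a^{ww}=0$ at $z=0$. Since $a\succeq0$, it follows that
$$b^w=O(|z|),\qquad a^{\theta w}=O(|z|),\qquad a^{ww}=O(|z|^2).\tag{3}$$
Magnifying $z$ therefore yields a diffusion generator on the normal bundle,
$$\mathcal A^{\rm lin}=\tfrac12a_0^{\theta\theta}:\partial_\theta^2+a_1^{\theta z}:\partial_\theta\partial_z+\tfrac12a_2^{zz}:\partial_z^2+b_0^\theta\cdot\partial_\theta+b_1^z\cdot\partial_z .\tag{4}$$
Subscripts denote Taylor terms of the given degree in $z$. Under (4), $y$ is constant, and the normal component $Z_t$ has finite moments of all orders.

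**Definition 3.2.** $\mathcal A$ is *$p$-stable along* $\beta$ if it settles along $\beta$ and $\mathbb E|Z_t|^p\to0$ as $t\to\infty$, from every starting point.

**When does this hold?** A gradient flow is $p$-stable for every $p$ at a Morse–Bott manifold of local minimizers, that is, one on which the normal Hessian is positive definite. If $N=M$, the moment condition is empty. If the fibres are points and $p$ is even, the condition says that $\mathcal A^{\rm lin}$, acting on homogeneous polynomials of degree $p$, has eigenvalues with negative real parts.

### 3.2 Levels

Put $M_1=\Gamma_1=\mathbb R^D$ and $\pi_1=\mathrm{id}$. Given bundles $\beta_j:N_j\to M_{j+1}$ as above, with $N_j\subset M_j$, define
$$\Gamma_{j+1}=\pi_j^{-1}(N_j),\qquad \pi_{j+1}=\beta_j\circ\pi_j:\Gamma_{j+1}\to M_{j+1}.$$
Thus $\Gamma_j$ is the set near which SGD should lie at scale $\eta^{-j}$, and $\pi_j$ records the variables that have not yet equilibrated. If all fibres are points, then $M_j=\Gamma_j$ and we simply have nested manifolds.

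**Definition 3.3.** A diffusion generator $\mathcal A_j$ on $M_j$ is the *level-$j$ generator* of SGD if
$$\lim_{t\downarrow0}\ \limsup_{\eta\to0}\left|\frac{\mathbb E_xF(x_\eta(\lfloor t/\eta^j\rfloor))-F(x)}t-\mathcal A_jh(\pi_jx)\right|=0.\tag{5}$$
This is required for all $x\in\Gamma_j$, all smooth $h$, and all bounded continuous $F$ that agree with $h\circ\pi_j$ on a neighborhood of $\pi_j^{-1}(\pi_jx)$ in $\Gamma_j$.

There is at most one such generator. The first is $\mathcal A_1=-\nabla L\cdot\nabla$.

## 4 Limiting Diffusions of SGD

### 4.1 Recap of the theorem of Li, Wang and Arora

Let $\Gamma$ be a Morse–Bott manifold of local minimizers of $L$, and let $\Phi$ be the limit map of gradient flow on its basin. In our notation, the main theorem of LWA reads as follows.

**Theorem 4.1 (LWA).** Let $x_\eta(0)=x$ lie in the basin. Let $Y$ be the diffusion on $\Gamma$ that starts at $\Phi(x)$ and has generator $\mathcal A_2h=\mathcal L_2(h\circ\Phi)|_\Gamma$. If $Y$ does not explode, then $x_\eta(\lfloor T/\eta^2\rfloor)$ converges in law to $Y(T)$ for every $T>0$.

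### 4.2 Main result

**Theorem 4.2.** Let $m\ge2$. Suppose that, for every $j<m$, the level-$j$ generator $\mathcal A_j$ is $2(m-j)$-stable along $\beta_j$. Extend $\pi_m$ continuously to a neighborhood of $\Gamma_m$.

**(a)** The level-$m$ generator $\mathcal A_m$ exists.

**(b)** Let $x_\eta(0)\to x\in\Gamma_m$. Suppose that the $\mathcal A_m$-diffusion $Y_m$ started at $\pi_mx$ does not explode. Then, for every $T$,
$$\sup_{t\le T}\operatorname{dist}\big(x_\eta(\lfloor t/\eta^m\rfloor),\Gamma_m\big)\to0\quad\text{in probability},$$
and the paths $t\mapsto\pi_m(x_\eta(\lfloor t/\eta^m\rfloor))$ converge in law to $Y_m$, uniformly on $[0,T]$.

**(c)** Let $x_\eta(0)=x\in\mathbb R^D$, and let $Y_1$ be gradient flow from $x$. For each $j<m$, suppose that almost surely $Y_j$ exists for all time and its distance to some random fibre $\beta_j^{-1}(y)$ tends to zero. Let $Y_{j+1}$ be the $\mathcal A_{j+1}$-diffusion started at that $y$. If $Y_m$ does not explode, the conclusions of (b) hold on $[t_0,T]$ for all $0<t_0<T$.

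The existence of $\mathcal A_2,\dots,\mathcal A_{m-1}$ is not an additional hypothesis, since it follows from (a) for smaller $m$. The case $m=2$ is Theorem 4.1 for smooth data. For $m=3$, the only new stability requirement is mean-square stability of the LWA diffusion.

None of the moment orders at levels $j\ge2$ can be lowered. At level 1 the order is irrelevant, because $\mathcal A_1$ is a flow.

**Theorem 4.3.** Let $2\le j<m$ and $0<p<2(m-j)$. There is an instance of (1) in $\mathbb R^3$ with the following properties.

- The hypotheses of Theorem 4.2 hold, except that at level $j$ the order $2(m-j)$ is replaced by $p$.
- $\Gamma_m$ is a single point $x^*$.
- For every $t>0$, SGD started at $x^*$ leaves a fixed neighborhood of $x^*$ within $t\eta^{-m}$ steps, with probability tending to one.

Both theorems are proved in Appendix B.

### 4.3 Closed form at the third level

The proof computes each $\mathcal A_m$ by a finite recursion. Here is the result for $m=3$, with $\Gamma=\Gamma_2$.

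**Proposition 4.4.** Let $h\in C^\infty(M_3)$. Near $N_2$ in $\Gamma$, there is a unique function $\tilde h$ that is polynomial of degree at most two in $z$, equals $h\circ\beta_2$ on $N_2$, and satisfies $\mathcal A_2\tilde h=O(|z|^3)$. Put
$$F=\tilde h\circ\Phi,\qquad G=\mathcal L_2F-(\mathcal L_2F)\circ\Phi .$$
Let $u$ vanish on $\Gamma$ and solve $\langle\nabla L,\nabla u\rangle=G+O(\operatorname{dist}(\cdot,\Gamma)^3)$. Then $\mathcal A_3h(y)$ is the mean of $\mathcal L_2u+\mathcal L_3F$ under the invariant law of $\mathcal A_2$ on $\beta_2^{-1}(y)$.

If the fibres are points, then
$$\mathcal A_3h=\mathcal L_3F+\tfrac12\partial^2G[C]-\tfrac12\big\langle\nabla G,\ H^\dagger\partial^2(\nabla L)[C]\big\rangle .\tag{6}$$
Here $H=\nabla^2L$, and $C$ is the solution of $HC+CH=\Sigma:=\mathbb E\,g_\xi g_\xi^\top$ supported on the normal space of $\Gamma$.

## 5 Implications and Examples

**Type I: conserved quantities.** Taking $N_2=\Gamma$ in Theorem 4.2 gives the following.

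**Corollary 5.1.** Suppose that the LWA diffusion preserves the compact connected fibres of a bundle $\beta:\Gamma\to M_3$ and is elliptic on them. Start SGD at a point $x$ in the basin of $\Gamma$. For $t>0$, $\beta(\Phi(x_\eta(\lfloor t/\eta^3\rfloor)))$ converges in law to the diffusion of Proposition 4.4 started at $\beta(\Phi(x))$, provided that it does not explode.

**Type II: label noise.** Let $r_i=f_i-y_i$ for $1\le i\le n$, and $L=\frac1{2n}\sum r_i^2$. Label noise SGD uses $g=(r_i+\epsilon)\nabla f_i$, with $i$ uniform and an independent uniform sign $\epsilon=\pm\delta$.

Assume that $r=0$ on $\Gamma$ and that the Gram matrix $K_{ik}=\langle\nabla f_i,\nabla f_k\rangle$ is invertible there. LWA showed that $\mathcal A_2$ is the gradient flow on $\Gamma$ of $\frac{\delta^2}4\operatorname{tr}\nabla^2L=\frac{\delta^2}{4n}\operatorname{tr}K$. Write $X_i=\nabla f_i\cdot\nabla$.

**Corollary 5.2.** Let $\Gamma_3\subset\Gamma$ be a Morse–Bott manifold of local minimizers of the sharpness. Then Theorem 4.2 applies with $m=3$ and $M_3=\Gamma_3$. At a point $x\in\Gamma_3$, recombine the $f_i$ by a constant orthogonal matrix so that $K(x)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The quadratic variation of $h(Y_3)$ at $x$ has rate
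$$\mathcal A_3(h^2)-2h\mathcal A_3h=\frac{\delta^4}{2n}\sum_{i<k}\frac{\langle[X_i,X_k],\nabla_{\Gamma_3}h\rangle^2}{\lambda_i+\lambda_k}.\tag{7}$$

So the third phase is random exactly where some bracket has a component tangent to the flattest minimizers. Appendix C proves Proposition 4.4 and Corollary 5.2.

## 6 Provable Generalization Benefit of the Third Phase

**Setting.** We use a matrix analogue of the overparametrized linear model studied by LWA. Let $x=(U,V)$ with $U,V\in\mathbb R^{d\times w}$ and $w\ge d\ge2$. Put
$$f_i(x)=z_i^\top(UU^\top-VV^\top)z_i,\qquad y_i=|z_i|^2 .$$
This is a two-layer network with quadratic activation, and the teacher has $d$ orthonormal neurons. The inputs $z_i$ are independent samples from any density on $\mathbb R^d$. We measure the error by $\operatorname{err}(x)=\|UU^\top-VV^\top-I\|_F$.

**Theorem 6.1.** Let $d\le n<d(d+1)/2$ and $\delta>0$. For almost every training set, label noise SGD has the following properties.

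**(a)** For every initialization with $\operatorname{rank}U=d$ and every $\varepsilon>0$, all sufficiently large $T$ satisfy
$$\liminf_{\eta\to0}\mathbb P\big[\operatorname{err}(x_\eta(\lfloor T/\eta^3\rfloor))<\varepsilon\big]\ge1-\varepsilon .$$

**(b)** For almost every initialization there is a flattest interpolant $\bar x$ with $\operatorname{err}(\bar x)>0$ such that $x_\eta(k_\eta)\to\bar x$ in probability whenever $\eta^{-2}\ll k_\eta\ll\eta^{-3}$.

The theorem compares two time scales of one algorithm on one teacher. For this algorithm, $d$ samples is optimal: if $n<d$, some $v\ne0$ is orthogonal to all inputs, and $v^\top U$ and $v^\top V$ never change.

The proof is in Appendix D. It shows that the log-determinant potential
$$\mathcal D=\tfrac14\big(\|U\|_F^2+\|V\|_F^2-\log\det(UU^\top)-d\big)\tag{8}$$
decreases in all three phases. The first phase fits the data, the second sends $V$ to zero, and the third sends $UU^\top$ to $I$.

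## 7 Conclusion and Future Work

The LWA diffusion is the second member of a hierarchy, and moment stability of order $2(m-j)$ is the optimal general condition for continuing that hierarchy to $\eta^{-m}$ steps. We assume more smoothness than LWA, and we do not prove convergence rates. We also leave open the cases of degenerate diffusion within fibres and of singular sets $N_j$.

## References

- D. Aldous (1978). Stopping times and tightness. *Ann. Probab.* 6.
- L. Arnold (1984). A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.* 44.
- P. Baxendale, D. Stroock (1988). Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* 80.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- A. Damian, T. Ma, J. Lee (2021). Label noise SGD provably prefers flat global minimizers. *NeurIPS*.
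- K. Falconer (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.* 27.
- M. Freidlin, L. Koralov (2024). Metastability in parabolic equations and diffusion processes with a small parameter. arXiv:2403.12333.
- X. Gu, K. Lyu, L. Huang, S. Arora (2023). Why (and when) does Local SGD generalize better than SGD? *ICLR*.
- G. Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.
- L. Koralov, C. Liu (2026). Limiting behavior of randomly perturbed diffusions with invariant repelling surfaces. arXiv:2602.07157.
- T. Kurtz (1973). A limit theorem for perturbed operator semigroups with applications to random evolutions. *J. Funct. Anal.* 12.
- X. Li, H. Wen, K. Lyu (2025). Adam reduces a unique form of sharpness. arXiv:2511.02773.
- Z. Li, T. Wang, S. Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*; arXiv:2110.06914.
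- Z. Li, T. Wang, J. Lee, S. Arora (2022). Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*.
- G. Papanicolaou, D. Stroock, S. Varadhan (1977). Martingale approach to some limit theorems. *Duke Turbulence Conference*.
- F. Pashakhanloo, A. Koulakov (2023). Stochastic gradient descent-induced drift of representation in a two-layer neural network. *ICML*.
- A. Shalova, A. Schlichting, M. Peletier (2024). Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.
- D. Stroock, S. Varadhan (1979). *Multidimensional Diffusion Processes*. Springer.
- M. Taylor (2011). *Partial Differential Equations I*, 2nd ed. Springer.
- R. Wang, S. Malladi, T. Wang, K. Lyu, Z. Li (2023). The marginal value of momentum for small learning rate SGD. arXiv:2307.15196.
- K. Wen, Z. Li, T. Ma (2023). Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*.
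- K. Zhang, H. Wen, X. Li, K. Lyu (2026). Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.

## Appendix A. Preliminaries

We use four standard facts.

**(A1) Uniqueness.** The martingale problem of a diffusion generator is well posed up to explosion, and also when stopped on leaving a relatively compact open set. This holds because $a^{1/2}$ is locally Lipschitz (Stroock and Varadhan, 1979, Chapters 5 and 10).

**(A2) Tightness.** Uniformly bounded càdlàg processes are tight if their increments between stopping times at vanishing distance tend to zero in probability (Aldous, 1978). If the jump sizes also tend to zero, every limit is continuous.

**(A3) Elliptic operators.** Let $E$ act on sections of a vector bundle over a compact manifold $S$, with scalar, positive definite second-order part. Then $\ell-E$ is bijective on smooth sections for all large $\ell$, and for every $\ell$ at which it is injective. On Sobolev spaces, its inverse is analytic in $\ell$ and smooth in any smooth parameters of $E$.

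If $E$ is a scalar diffusion generator and $S$ is connected, then $\ell-E$ is invertible for $\ell>0$, and there is a unique invariant law, which is smooth in the parameters. On functions of mean zero, $\ell-E$ is invertible for all $\ell\ge0$, with the same regularity. These statements follow from elliptic regularity, the Fredholm alternative and the maximum principle (Taylor, 2011, Chapter 5). If $S$ is a point, they are linear algebra.

**(A4) Limit maps.** For a smooth gradient flow, the limit map onto a Morse–Bott manifold of local minimizers is smooth on the open basin (Falconer, 1983, Theorem 5.1). On the manifold, its derivative is the orthogonal projection onto the tangent space (LWA). Hence it is the projection of a tubular neighborhood. By invariance under the flow, it is a submersion on the whole basin.

## Appendix B. Limiting Diffusions of SGD

All limits may be taken along an arbitrary sequence $\eta\to0$. We write $\mu(h)=\int h\,d\mu$ and $|\mu|=\mu(1)$. Test functions defined near a compact set are extended by a cutoff.

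### B.1 Reducing one level

Let $q\ge1$, and let $\mathcal A$ be $2q$-stable along $\beta:N\to M'$. Fix any tubular neighborhood of $N$. We use the following notation.

- $\pi$ is the tubular projection followed by $\beta$.
- $\Pi F(y)$ is the mean of $F$ under the invariant law on $\beta^{-1}(y)$. Thus $\Pi(h\circ\pi)=h$ and $\Pi\mathcal A=0$.
- $\mathcal P$ is the space of smooth functions that are polynomials of degree at most $2q$ in $z$, and $\mathcal P_0=\mathcal P\cap\ker\Pi$.
- $\mathsf TF\in\mathcal P$ is the Taylor polynomial of $F$ in $z$.

**Lemma B.1.** The operator $\ell-\mathsf T\mathcal A$ is invertible on $\mathcal P$ for $\ell>0$. For $\ell\ge0$ it is invertible on $\mathcal P_0$, and on the subspace of functions vanishing on $N$, with inverse continuous in $\ell$ in $C^\infty_{\rm loc}$. Moreover, there is $V\in\mathcal P$, homogeneous of degree $2q$ and positive for $z\ne0$, such that
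$$\mathcal AV=-|z|^{2q}+O(|z|^{2q+1}).$$

*Proof.* By (3), $\mathsf T\mathcal A$ is the sum of $\mathcal A^{\rm lin}$, which preserves degree, and an operator that raises degree. Over each fibre $S$, the operator $\mathcal A^{\rm lin}$ acts on polynomials of a given homogeneous degree as an elliptic operator of the type in (A3).

Suppose that $\mathcal A^{\rm lin}f=\ell f$, with $\ell\ge0$ and $f$ homogeneous of degree between $1$ and $2q$. The expectation of $f$ at time $t$ under (4) is $e^{\ell t}f$. By stability and Jensen's inequality, this tends to zero, so $f=0$. Thus (A3) inverts every diagonal block of positive degree. It also handles degree zero. The full inverse is a finite Neumann series.

Finally, put $V=-(\mathcal A^{\rm lin})^{-1}|z|^{2q}$. Dynkin's formula and stability give $V=\int_0^\infty\mathbb E|Z_t|^{2q}dt$, which is positive for $z\ne0$. ∎

Consider a series $\mathcal G=\sum_{i=0}^q\eta^i\mathcal G_i$ of differential operators on $M$, with smooth coefficients and arbitrary finite orders, such that $\mathcal G_0=\mathcal A$. We construct a *reduced series* $\mathcal G'=\sum_{i=0}^{q-1}\eta^i\mathcal G_i'$ on $M'$.

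Let $h\in C^\infty(M')$. Since $\mathcal A(h\circ\pi)$ vanishes on $N$, there is a unique $u_0\in\mathcal P$ with $u_0=h\circ\pi$ on $N$ and $\mathsf T\mathcal Au_0=0$. For $1\le i\le q$, define $\mathcal G'_{i-1}h$ and $u_i\in\mathcal P_0$ by
$$F_i=\sum_{l=1}^i\mathcal G_lu_{i-l},\qquad \mathcal G'_{i-1}h=\Pi F_i,\qquad \mathsf T(\mathcal Au_i+F_i)=(\Pi F_i)\circ\pi .\tag{9}$$
Then $u=\sum\eta^iu_i$ satisfies
$$\mathcal Gu=\eta\,(\mathcal G'h)\circ\pi+O(|z|^{2q+1}+\eta^{q+1}).\tag{10}$$
The inverses of the diagonal blocks commute with multiplication by functions of $y$. So, locally in $y$, each $u_i$ is a finite sum of smooth functions times derivatives of $h$. Hence each $\mathcal G_i'$ is a differential operator with smooth coefficients.

**Definition B.2.** The series $\mathcal G$ is *confining* if there is $W=\sum_{i<q}\eta^iW_i$, with all $W_i\in\mathcal P_0$, such that
$$\mathcal GW=-|z|^{2q}+O(|z|^{2q+1}+\eta^q).\tag{11}$$

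For any series $\mathcal G=\sum_{i=0}^q\eta^i\mathcal G_i$, a family $(\mu_\eta,\nu_\eta,s_\eta,\kappa)$ is *$\mathcal G$-balanced* if
$$\eta^{-q}\mu_\eta(\mathcal Gh)=\nu_\eta(h)-s_\eta\kappa(h)+o(1)\quad\text{for every smooth }h.\tag{12}$$
Here $\mu_\eta,\nu_\eta$ are positive measures of bounded mass, $\kappa$ is a probability measure, and all are supported in one compact set. The numbers $s_\eta\ge0$ may be unbounded.

By linearity, (12) also holds for test functions that are polynomial in $\eta$.

**Lemma B.3.** For each compact $K\subset M'$ there is $r>0$, independent of $\mathcal G_1,\dots,\mathcal G_q$, with the following property. Let $\mathcal G$ be confining, and consider a balanced family supported in $\{\pi\in K,\ |z|\le r\}$. Suppose that $\kappa$ is supported on $N$, and that either $s_\eta$ is bounded or $\kappa$ vanishes on $\ker\Pi$. Then $\nu_\eta(|z|)\to0$, and the image of the family under $\pi$ is $\mathcal G'$-balanced.

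*Proof.* Put $A_\eta=\eta^{-q}\mu_\eta(|z|^{2q})$ and $R_\eta=\eta^{-q}\mu_\eta(|z|^{2q+1})$. Testing (12) with $W$ gives
$$A_\eta\le C(1+R_\eta).\tag{13}$$

Choose $r$ so that $\mathcal AV\le-\frac12|z|^{2q}$ on the stated set. By (3), $a(\partial V,\partial V)\le CV^2$. For a small $\gamma\in(0,1/(2q))$, we therefore have $\mathcal AV^{1+\gamma}\le-cV^{1+\gamma}$ off $N$.

Let $V_\rho=\chi(V/\rho)V^{1+\gamma}$, where $\chi\ge0$ is smooth, vanishes on $[0,\frac12]$, and equals one on $[1,\infty)$. On $\{V\le\rho\}$, the chain rule gives $|\mathcal AV_\rho|\le CV^{1+\gamma}\le C\rho^\gamma V$, with $C$ independent of $\rho$. Also $|\mathcal G_iV_\rho|\le C_\rho V$, because $V_\rho$ vanishes near $N$. Since $|z|^{2q+1}\le CV^{1+\gamma}$, testing with $V_\rho$ gives
$$\nu_\eta(V_\rho)+cR_\eta\le(C\rho^\gamma+C_\rho\eta)A_\eta+o(1).\tag{14}$$

For a small fixed $\rho$, (13) and (14) show that $A_\eta$ is bounded. Now let $\eta\to0$ and then $\rho\to0$ in (14), using $V^{1+\gamma}\le V_\rho+\rho^{1+\gamma}$. We obtain $R_\eta\to0$ and $\nu_\eta(|z|)\to0$.

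Finally, test with the function $u$ in (10). The left side of (12) is
$$\eta^{-(q-1)}\mu_\eta((\mathcal G'h)\circ\pi)+O(R_\eta+\eta).$$
On the right side, $\nu_\eta(u)=\nu_\eta(h\circ\pi)+o(1)$. Either assumption on the source gives $s_\eta\kappa(u)=s_\eta\kappa(h\circ\pi)+o(1)$. ∎

### B.2 Iterating the reduction

Fix $m$. A *rate of order $j$* is a polynomial $\lambda=\sum_{i=j}^{m-1}\ell_i\eta^i$ with all $\ell_i\ge0$; zero is allowed. It will serve as a killing rate. Define
$$\mathcal G^{1,\lambda}=\sum_{i=0}^{m-1}\eta^i\mathcal L_{i+1}-\lambda/\eta .$$
For rates of order $j+1$, let $\mathcal G^{j+1,\lambda}$ be the reduction of $\mathcal G^{j,\lambda}$ along $\beta_j$, with $q=m-j$. We prove two statements by induction on $j$. They also show that these reductions are defined.

- **(I$_j$)** For $j\le m$: $\mathcal G_0^{j,0}$ is the level-$j$ generator, and Theorem 4.2(b) holds at level $j$.
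- **(II$_j$)** For $j<m$: $\mathcal G^{j,\lambda}$ is confining for every rate of order $j+1$.

Assume both statements at all levels below $j$. In (9), subtracting a constant from $\mathcal G_i$, with $i\ge1$, subtracts the same constant from $\mathcal G'_{i-1}$ and leaves the earlier coefficients unchanged. This is because $\Pi u_0=h$. For rates of order $j$, it follows that
$$\mathcal G_0^{j,\lambda}=\mathcal G_0^{j,0}-\ell_j .\tag{15}$$
By (9), the other coefficients depend polynomially on the $\ell_i$.

Extend $\pi_j$ to a neighborhood of $\Gamma_j$ by composing the maps $\pi$ of the earlier levels. Let $z_l$ and $\Pi_l$ be the normal coordinate and the averaging operator at level $l$. Put
$$d_j(x)=\sum_{l<j}|z_l(\pi_lx)|,\qquad \mathcal T(K,r)=\{x:\pi_jx\in K,\ d_j(x)\le r\}.$$
The function $d_j$ vanishes exactly on $\Gamma_j$. For compact $K\subset M_j$ and small $r$, the tube $\mathcal T(K,r)$ is compact.

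Write $x_k=x_\eta(k)$. Let $\tau$ be a stopping time no later than the exit from this tube. Define
$$\hat\mu=\eta^m\,\mathbb E\sum_{k<\tau}(1+\lambda)^{-k-1}\delta_{x_k},\qquad \hat\nu=\mathbb E\big[(1+\lambda)^{-\tau}\delta_{x_\tau};\ \tau<\infty\big].$$
If $\tau$ is bounded or $\lambda>0$, telescoping gives
$$\eta^{-m}\hat\mu\big((P_\eta-1-\lambda)F\big)=\hat\nu(F)-\mathbb EF(x_0).\tag{16}$$
By (2), $(s\hat\mu,s\hat\nu,s,\kappa)$ is $\mathcal G^{1,\lambda}$-balanced in each of the following situations.

- **(α)** $\lambda=0$, $\tau\le T\eta^{-j}$, $x_0\to x\in\Gamma_j$ with $\pi_jx\in K$, $s=1$, and $\kappa=\delta_x$.
- **(β)** $\lambda>0$ has order $j$, $s=1/(|\hat\mu|+|\hat\nu|)$, and $x_0$ has law $\kappa$. Here $\kappa(F)=\kappa_j(\Pi_{j-1}\cdots\Pi_1F)$ for a probability measure $\kappa_j$ on $K$.

The last step overshoots the tube by $O(\eta)$, so all measures lie in a slightly larger tube. For small $r$, Lemma B.3 applies successively at levels $1,\dots,j-1$. In (α) the numbers $s$ are bounded, and in (β) the source at level $l$ vanishes on $\ker\Pi_l$. We conclude that
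$$\text{the image of the family under }\pi_j\text{ is }\mathcal G^{j,\lambda}\text{-balanced, and }s\hat\nu(d_j)\to0.\tag{17}$$

### B.3 Proof of (I$_j$)

Write $\mathcal A=\mathcal G_0^{j,0}$. In situation (α), $|\hat\mu|=O(\eta^{m-j})$, so (17) becomes
$$\mathbb Eh(\pi_jx_\tau)-h(\pi_jx_0)-\eta^j\,\mathbb E\sum_{k<\tau}\mathcal Ah(\pi_jx_k)\to0,\qquad \mathbb E\,d_j(x_\tau)\to0.\tag{18}$$

**Identification of the generator.** Let $K_\rho$ be a small closed ball about $y=\pi_jx$ in $M_j$. Let $\tau_\rho$ be the exit time from $\mathcal T(K_\rho,r)$, and put $e(\rho,t)=\limsup_\eta\mathbb P(\tau_\rho\le t\eta^{-j})$.

Apply (18) at $\tau_\rho\wedge\lfloor t\eta^{-j}\rfloor$, with a function $h\ge0$ that vanishes near $K_{\rho/2}$ and equals one outside $K_\rho$. The summands vanish before $\tau_{\rho/2}$, so $e(\rho,t)\le C_\rho t\,e(\rho/2,t)$. Using this twice gives $e(\rho,t)=O_\rho(t^2)$.

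Now apply (18) at the same stopping time with a general $h$. The limsup in (5) is at most $O_\rho(t)$ plus the oscillation of $\mathcal Ah$ on $K_\rho$. Letting $t\to0$ and then $\rho\to0$ proves (5).

By (5), $\mathcal A1=0$, and $\mathcal Ah(y)\ge0$ whenever $h$ has a local minimum at $y$. If $h=O(|\cdot-y|^3)$, apply this to $\varepsilon|\cdot-y|^2\pm h$ to obtain $\mathcal Ah(y)=0$. So $\mathcal A$ has order at most two. Applying it to squares of functions vanishing at $y$ gives $a\succeq0$. Thus $\mathcal A$ is the level-$j$ generator.

**Convergence of paths.** Choose a compact $K$ whose interior contains $Y_j([0,T])$ with probability at least $1-\varepsilon$. Let $\tau$ be the exit time from $\mathcal T(K,r)$, truncated at $\lfloor T\eta^{-j}\rfloor$. Applying (18) at the first time $d_j$ exceeds a given number shows that $\max_{k\le\tau}d_j(x_k)\to0$ in probability.

For any $\varepsilon_\eta\to0$, (18) is uniform over stopping times and over starting points in the tube with $d_j\le\varepsilon_\eta$. Otherwise a convergent subsequence of starting points would contradict (18). Put
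$$M^h_k=h(\pi_jx_k)-\eta^j\sum_{l<k}\mathcal Ah(\pi_jx_l),$$
which is bounded for $k\le\tau$. The strong Markov property gives
$$\mathbb E\big|\mathbb E[M^h_{\tau''}-M^h_{\tau'}\mid\mathcal F_{\tau'}]\big|\to0\quad\text{for stopping times }\tau'\le\tau''\le\tau .\tag{19}$$
Taking for $h$ the embedding coordinates and their squares, we get
$$\mathbb E|\pi_jx_{\tau''}-\pi_jx_{\tau'}|^2\le C\eta^j\,\mathbb E(\tau''-\tau')+o(1).$$
The jumps are $O(\eta)$. By (A2), the stopped, rescaled processes are tight and have continuous limits.

Let $(\bar Y,\bar\tau)$ be a joint limit of these processes and of $\eta^j\tau$. By (19), $h(\bar Y_t)-\int_0^{t\wedge\bar\tau}\mathcal Ah(\bar Y_s)ds$ is a martingale. Exit through $\{d_j>r\}$ has vanishing probability, so $\bar Y_{\bar\tau}\notin\operatorname{int}K$ on $\{\bar\tau<T\}$. By (A1), $\bar Y$ has the law of $Y_j$ until it leaves $\operatorname{int}K$.

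In particular, the probability that SGD exits the tube by step $T\eta^{-j}$ has limsup at most $\varepsilon$. Letting $\varepsilon\to0$ proves (b). The choice of continuous extension of $\pi_j$ is immaterial, since $d_j\to0$ within a compact tube. ∎

### B.4 Proof of (II$_j$)

Let $q=m-j$, and let $\lambda$ have order $j+1$. We add a killing rate $\ell\eta^j$. By (15),
$$\mathcal G(\ell):=\mathcal G^{j,\lambda+\ell\eta^j}=\mathcal A_j-\ell+\sum_{i=1}^q\eta^i\mathcal G_i(\ell).$$
The $\mathcal G_i(\ell)$ are polynomial in $\ell$, and their orders are at most some $\omega\ge2$. Fix an even integer $J\ge\omega(q+1)$.

Fix $y_0\in M_{j+1}$. Let $S=\beta_j^{-1}(y_0)$, and let $\kappa_j$ be its invariant law. Put $\varrho^2=|z|^2+|\pi(\cdot)-y_0|^2$, and $K=\{\varrho\le r_0\}$ for a small $r_0$. By (3), $\mathcal A_j$ preserves the order of vanishing along $S$. On Taylor terms of each degree transverse to $S$, its leading part is an elliptic operator as in (A3). So, for all large $\ell$:

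- $(\mathcal A_j-\ell)\varrho^J\le-2\varrho^J$ on $K$;
- every smooth $F$ can be written as $F=(\ell-\mathcal A_j)u+O(\varrho^J)$ with $u$ smooth.

Fix such an $\ell$.

**Step 1: a positive approximate resolvent.** Use situation (β) with rate $\lambda+\ell\eta^j$, and let $\tau$ be the exit time from $\mathcal T(K,r)$. Denote the image family by $(\mu,\nu,s,\kappa_j)$, so that $|\mu|+|\nu|=1$. Young's inequality gives
$$\mathcal G(\ell)\varrho^J\le-2\varrho^J+C\eta\varrho^{J-\omega}\le-\varrho^J+C'\eta^{q+1}.$$
Testing with $\varrho^J$ yields $\nu(\varrho^J)+\eta^{-q}\mu(\varrho^J)\to0$. At exit, either $\varrho>r_0$ or $d_j>r$. Together with (17), this gives $|\nu|\to0$, and hence $|\mu|\to1$.

Taking $F=1$ in (16) shows that $\eta^qs=\eta^q|\nu|+\Lambda(\eta)|\mu|$. Here $\Lambda(\eta)=\ell+\lambda\eta^{-j}$ is a polynomial with constant term $\ell$. The probability measure $\bar\mu=\mu/|\mu|$ therefore satisfies
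$$\bar\mu(\mathcal G(\ell)h)=-\Lambda(\eta)\,\Pi h(y_0)+o(\eta^q),\qquad \bar\mu(\varrho^J)=o(\eta^q).\tag{20}$$

**Step 2: expansion in integer powers.** Write $F=(\ell-\mathcal A_j)u+O(\varrho^J)$. By (20),
$$\bar\mu(F)=\Lambda(\eta)\Pi u(y_0)+\sum_{i=1}^q\eta^i\bar\mu(\mathcal G_i(\ell)u)+o(\eta^q).$$
Apply the same identity to each function in the sum, and repeat. Each round gains a factor $\eta$. Thus, for every smooth $F$, the number $\bar\mu(F)$ is a polynomial in $\eta$ plus $o(\eta^q)$.

**Step 3: the fluctuations have size $\sqrt\eta$.** We claim that $\bar\mu(\varrho^{2k})=O(\eta^k)$ for $0\le k\le q$. This is clear for $k=0$. Suppose that it holds for some $k<q$. For every $\varepsilon>0$,
$$\varrho^{2k+2}\le\varepsilon\varrho^{2k}+C_\varepsilon\varrho^J .$$
Since $\bar\mu$ is positive, $\bar\mu(\varrho^{2k+2})=o(\eta^k)$. Step 2 improves this to $O(\eta^{k+1})$, which proves the claim.

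**Step 4: removing the killing.** For any $\ell>0$, define elements of $\mathcal P$ by
$$(\ell-\mathsf T\mathcal A_j)W_0(\ell)=|z|^{2q},\qquad (\ell-\mathsf T\mathcal A_j)W_i(\ell)=\mathsf T\sum_{l=1}^i\mathcal G_l(\ell)W_{i-l}(\ell)\quad(1\le i<q).\tag{21}$$
They do not depend on $y_0$, and $W(\ell)=\sum\eta^iW_i(\ell)$ satisfies (11) for $\mathcal G(\ell)$.

For large $\ell$, insert $W(\ell)$ into (20). By Step 3, $\Lambda(\eta)\Pi W(\ell)(y_0)=O(\eta^q)$. Hence $\Pi W_i(\ell)(y_0)=0$ for all $i<q$.

The number $\Pi W_i(\ell)(y_0)$ is built from finitely many resolvents over $S$, their derivatives in $y$ at $y_0$, and operators polynomial in $\ell$. By (A3) it is analytic in $\ell\in(0,\infty)$. It therefore vanishes for every $\ell>0$. Since $y_0$ was arbitrary, $W_i(\ell)\in\mathcal P_0$ for all $\ell>0$.

Both sides of (21) now lie in $\mathcal P_0$, where the inverse is continuous at $\ell=0$ by Lemma B.1. By induction on $i$, each $W_i(\ell)$ converges in $C^\infty_{\rm loc}$ as $\ell\downarrow0$. The limits lie in $\mathcal P_0$ and satisfy (21) with $\ell=0$. So $\mathcal G(0)$ is confining. ∎

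This completes the induction. Statement (I$_m$) is parts (a) and (b) of Theorem 4.2.

### B.5 Proof of Theorem 4.2(c)

We show by induction that there are deterministic times $k_j=o(\eta^{-j})$ such that $(\pi_j,d_j)(x_{k_j})$ converges in law to $(Y_j(0),0)$. This includes the assertion that the pair is defined with probability tending to one. Take $k_1=0$.

A deterministic sequence along which $(\pi_j,d_j)\to(y,0)$ eventually lies in a compact tube, and its limit points lie in $\Gamma_j$ above $y$. So (I$_j$) applies to it along subsequences. By the Markov property and Skorokhod's representation,
$$(\pi_j,d_j)\big(x_{k_j+\lfloor t\eta^{-j}\rfloor}\big)\Rightarrow(Y_j(t),0)\tag{22}$$
as processes on bounded intervals.

For $j<m$, we have $\pi_{j+1}=\pi\circ\pi_j$ and $d_{j+1}=d_j+|z_j|\circ\pi_j$. By hypothesis, $(\pi,|z_j|)(Y_j(t))\to(Y_{j+1}(0),0)$ almost surely. If $t_\eta\to\infty$ slowly enough, a diagonal argument shows that $k_{j+1}=k_j+\lfloor t_\eta\eta^{-j}\rfloor$ has the required properties.

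For $j=m$, the limit in (22) is continuous and $\eta^mk_m\to0$. So the shift by $k_m$ can be removed on $[t_0,T]$. ∎

### B.6 Proof of Theorem 4.3

Choose $\alpha>0$ and $\gamma$ with
$$\max\{p,\ 2(m-j)-1\}<1+2\alpha<\gamma<2(m-j).$$
Let $x=(u,w)\in\mathbb R\times\mathbb C$, $x^*=(0,1)$, and $L=\frac12u^2+\frac14(|w|^2-1)^2$. Let $\theta(w)$ be a smooth function equal to $\arg w$ near $O=\{|\arg w|\le1,\ \frac12\le|w|\le2\}$. With independent uniform signs $\zeta_0,\zeta_1,\zeta_2$, use the update
$$u^+=(1-\eta)u+\eta\zeta_0,\qquad w^+=w\Big[1-\eta(|w|^2-1)+\eta u^{j-2}\big(\alpha\zeta_1+\mathrm i(\theta\zeta_1+u\zeta_2)\big)\Big].$$
This has the form (1). Starting from $u=0$, we always have $|u|\le1$. For $w\in O$,
$$\theta^+-\theta=\arctan\frac{\epsilon(\theta\zeta_1+u\zeta_2)}{1+\epsilon\alpha\zeta_1},\qquad \epsilon=\frac{\eta u^{j-2}}{1-\eta(|w|^2-1)} .$$
Put $\mathcal C=\frac12\theta^2\partial_\theta^2-\alpha\theta\partial_\theta$ and $\tilde u=u/\sqrt\eta$. For a fixed smooth $h$, Taylor's formula gives
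$$\mathbb Eh(\theta^+)-h(\theta)=\epsilon^2\big(\mathcal Ch+\tfrac12u^2h''+O(\eta)\big),\qquad \epsilon^2=\eta^j\tilde u^{2j-4}(1+O(\eta)).\tag{23}$$

**Averaging.** The variables $\tilde u_k$ are weighted sums of signs and are uniformly sub-Gaussian. When $\eta k$ and $\eta(l-k)$ tend to infinity, $(\tilde u_k,\tilde u_l)$ converges to two independent $\mathcal N(0,\frac12)$ variables.

Let $\varphi$ be continuous with polynomial growth, and let $\bar\varphi$ be its mean under this Gaussian law. A second moment computation gives a law of large numbers over $k_\eta$ steps whenever $\eta k_\eta\to\infty$. Applying it to $\varphi^+$ and $\varphi^-$ on a finite grid of times, and refining the grid, yields
$$\mathbb E\max_{k\le k_\eta}\Big|\sum_{l<k}(\varphi(\tilde u_l)-\bar\varphi)\Big|=o(k_\eta).\tag{24}$$

**The levels.** Let $\Gamma_2=\dots=\Gamma_j$ be the arc $\{u=0,\ |w|=1,\ |\arg w|<1\}$. Let all later manifolds be $\{x^*\}$, and let all fibres be points. Sum (23) up to the stopping times used to identify the generator in B.3, and apply (24). Successively, we find $\mathcal A_l=0$ for $2\le l<j$, and $\mathcal A_j=c_j\mathcal C$. Here $c_j>0$ is the Gaussian mean of $\tilde u^{2j-4}$.

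Level $j$ is thus a geometric Brownian motion, with
$$\mathbb E|Z_t|^{p'}=|Z_0|^{p'}\exp\big(\tfrac12c_jp'(p'-1-2\alpha)t\big).$$
It is $p'$-stable exactly when $p'<1+2\alpha$. This includes $p'=p$, and every $p'\le2(m-j)-2$. By Theorem 4.2, the generators at levels $j+1,\dots,m-1$ exist. They live on a point, so their stability is automatic.

**Escape.** Put $e=e_0\eta$, $\varsigma=(\theta^2+e)^{1/2}$ and $h=\varsigma^\gamma$. Direct differentiation gives $h''\ge c\varsigma^{\gamma-2}$ and
$$\mathcal Ch=\tfrac\gamma2\theta^2\varsigma^{\gamma-4}\big((\gamma-1-2\alpha)\theta^2+(1-2\alpha)e\big)\ge c\varsigma^\gamma-Ce^{\gamma/2}.$$
The constants do not depend on $e_0$.

We have $|h^{(k)}|\le C\varsigma^{\gamma-k}$ and $|\theta^+-\theta|\le C|\epsilon|(|\theta|+|u|)=o(\sqrt e)$. So, for this $h$, the term $O(\eta)$ in the first formula of (23) is replaced by $O(\eta/\sqrt e)\,\varsigma^{\gamma-2}(\varsigma^2+u^2)$. For small $\eta$, the positive terms absorb it. Since $\varsigma^{\gamma-2}(\varsigma^2+u^2)\ge2e^{(\gamma-1)/2}|u|$, we obtain
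$$\mathbb Eh(\theta^+)-h(\theta)\ge\eta^{j+\gamma/2}\varphi(\tilde u),\qquad \varphi(v)=e_0^{(\gamma-1)/2}v^{2j-4}\big(c|v|-C\sqrt{e_0}\big).$$

Fix $e_0$ so small that $\bar\varphi>0$. Let $\tau$ be the exit time of $w$ from $O$, and let $k_\eta=\lfloor t\eta^{-m}\rfloor$. Since $h$ is bounded near $O$, optional stopping and (24) give
$$C\ge\eta^{j+\gamma/2}\big(\bar\varphi\,\mathbb E[\tau\wedge k_\eta]-o(k_\eta)\big).$$
As $\eta^{j+\gamma/2}k_\eta\to\infty$, it follows that $\mathbb P(\tau>k_\eta)\to0$. ∎

## Appendix C. Explicit Formula at the Third Level

*Proof of Proposition 4.4.* Lemma B.1 gives the existence and uniqueness of $\tilde h$, and of the Taylor terms of $u$ up to degree two. By (A4), we may use $\Phi$ as the tubular projection at level 1.

Apply (9) at level 1 to $\tilde h$. Then $u_0=F$, the corrector $u_1$ satisfies the equation for $u$, and $\mathcal G_1^{2,0}\tilde h=(\mathcal L_2u+\mathcal L_3F)|_\Gamma$. At level 2, (9) gives $\mathcal A_3h=\Pi_2\,\mathcal G_1^{2,0}\tilde h$. This is the first assertion.

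At a rest point of $\mathcal A_2$ the tangent noise vanishes. So every $g_\xi$ is normal to $\Gamma$ there, and $C$ is well defined. Differentiating the equation for $u$ once and twice gives
$$\nabla u=H^\dagger\nabla G,\qquad H\nabla^2u+\nabla^2u\,H+\nabla^3L[\nabla u]=\nabla^2G.$$
The first identity uses that $\nabla u$ is normal. Pair the second with $C$, and use $\mathcal L_2u=\frac12\partial^2u[\Sigma]$. This gives (6). ∎

*Proof of Corollary 5.2.* Both earlier levels are Morse–Bott gradient flows, so they are $p$-stable for all $p$. At level 2, use the limit map $\Psi$ of the sharpness flow as the tubular projection. Then $F=h\circ\Psi\circ\Phi$, and $\nabla F=\nabla_{\Gamma_3}h$ on $\Gamma_3$.

Put $\theta_i=X_iF$, which vanishes on $\Gamma$. Replacing $h$ by $h^2$ replaces $F$ by $F^2$ and $G$ by $2FG+Q$, where
$$Q=\frac1n\sum_i(r_i^2+\delta^2)\theta_i^2 .$$
Since $\Sigma=\delta^2H$, the matrix $C$ is $\delta^2/2$ times the normal projection. On $\Gamma$ we have $G=0$, $C\nabla F=0$ and $\langle g_\xi,\nabla F\rangle=0$. So (6) gives
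$$\mathcal A_3(h^2)-2h\mathcal A_3h=\tfrac12\partial^2Q[C]=\frac{\delta^4}{2n}\sum_i|\nabla\theta_i|^2 .$$

Invariance of $F$ under gradient flow means $\sum r_i\theta_i=0$. Both this identity and the last sum are unchanged by orthogonal recombination. At $x$, write $\nabla\theta_i=\sum_k\omega_{ik}\nabla f_k$. The identity $\sum r_i\theta_i=0$ makes $\omega$ antisymmetric, so
$$[X_k,X_i]F=\lambda_k\omega_{ik}-\lambda_i\omega_{ki}=(\lambda_i+\lambda_k)\omega_{ik}.\tag{25}$$
Finally, $\sum_i|\nabla\theta_i|^2=\sum_{i<k}(\lambda_i+\lambda_k)\omega_{ik}^2$. This proves (7). ∎

## Appendix D. Proof of the Results in Section 6

### D.1 A potential that decreases in the third phase

**Lemma D.1.** In the label noise setting, suppose that near $\Gamma$ we have $X_i\mathcal D=r_i$ and $\frac12\nabla K_{ii}=c_i\nabla f_i$, for a smooth function $\mathcal D$ and constants $c_i$. Take $\Gamma_3=\Gamma$. Then (7) vanishes for $h=\mathcal D$, and $\mathcal A_3\mathcal D\le0$. At any point where $\mathcal A_3\mathcal D=0$, all brackets $[X_i,X_k]$ are tangent to $\Gamma$.

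*Proof.* The sharpness is locally constant on $\Gamma$, so $\mathcal A_2=0$ and $\Gamma_3=\Gamma$ is allowed. Repeated indices are summed.

Let $F=\mathcal D\circ\Phi$ and $\theta_i=X_iF$. On $\Gamma$, the gradient of $\mathcal D$ is tangent, so $\nabla F=\nabla\mathcal D$ there. Also $[X_i,X_k]\mathcal D=K_{ik}-K_{ki}=0$. Thus (7) vanishes, and (25) gives $\theta_i=O(|r|^2)$.

Put $D_i=(K^{-1})_{ik}X_k$ and $\square=X_iD_i=K_{jk}D_jD_k$. Then
$$D_ir_k=\delta_{ik},\qquad \square(r_i\psi)=2X_i\psi+r_i\square\psi .\tag{26}$$
On $\Gamma$, define $\tau_{ijk}=D_jD_k\theta_i$ and $S_{ijk}=X_iK_{jk}$. Both are symmetric in $j,k$. Differentiating $r_i\theta_i=0$ three times gives
$$\tau_{ijk}+\tau_{jki}+\tau_{kij}=0.\tag{27}$$

**The drift.** Here $\mathcal L_2=\frac1{2n}(r_i^2+\delta^2)(X_i-c_i)X_i$, and $\mathcal L_3$ vanishes on $\Gamma$ by the symmetry of the label noise. The corrector in Proposition 4.4 therefore solves
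$$r_iX_iu=\tfrac{\delta^2}2(X_i-c_i)\theta_i+O(|r|^3).$$
Apply $D_l$ and $\square$ to this equation. By (26), this determines $X_lu$ and $X_lX_lu$ on $\Gamma$, and we get
$$\mathcal A_3\mathcal D=\frac{\delta^4}{4n}\big(\tfrac12\square-c_lD_l\big)(X_i-c_i)\theta_i=\frac{\delta^4}{8n}\,\square X_i\theta_i .$$
In the last step, the terms containing $c$ add up to $-c_lK_{ij}(\frac12\tau_{lij}+\tau_{ijl})$, which is zero by (27).

Applying $\square$ twice to $r_i\theta_i=0$ gives $\square X_i\theta_i+X_i\square\theta_i=0$ on $\Gamma$. On the other hand,
$$[X_i,\square]=S_{ijk}D_jD_k+K_{jk}\big([X_i,D_j]D_k+D_j[X_i,D_k]\big),\qquad [X_i,D_j]r_l=-D_jK_{il}.$$
For any vector fields $Z,Z'$, we have $ZZ'\theta_i=(Zr_j)(Z'r_k)\tau_{ijk}$ on $\Gamma$. Therefore
$$[X_i,\square]\theta_i=S_{ijk}\tau_{ijk}-2S_{kil}\tau_{ilk}=2\langle S,\tau\rangle,$$
again by (27). It follows that $\mathcal A_3\mathcal D=-\frac{\delta^4}{8n}\langle S,\tau\rangle$.

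**The sign.** Put $\tilde\tau_{ijk}=K_{ja}K_{kb}\tau_{iab}=X_jX_kX_iF$. Note that $S_{ijk}=X_iX_jX_k\mathcal D$. On $\Gamma$, the vector field $[X_k,[X_j,X_i]]$ takes the same value on $F$ as on $\mathcal D$. Expanding it gives
$$\tilde\tau_{ijk}-\tilde\tau_{jik}=S_{ijk}-S_{jik}=[X_i,X_j]r_k .\tag{28}$$
So $S-\tilde\tau$ is fully symmetric, and by (27) it is orthogonal to $\tau$. Writing $\tau_i$ for the matrix $(\tau_{ijk})_{j,k}$, we obtain
$$\langle S,\tau\rangle=\langle\tilde\tau,\tau\rangle=\sum_i\|K^{1/2}\tau_iK^{1/2}\|_F^2\ge0 .$$
Equality forces $\tau=0$. Then (28) shows that all brackets are tangent to $\Gamma$. ∎

### D.2 Proof of Theorem 6.1

Put $A_i=z_iz_i^\top$. Almost surely, the $A_i$ are linearly independent, $z_1,\dots,z_d$ form a basis, and no two inputs are orthogonal. Define
$$\Gamma=\{\operatorname{rank}U=d,\ r=0\},\qquad \Gamma_3=\Gamma\cap\{V=0\}.$$
We have $\nabla f_i=(2A_iU,-2A_iV)$, so $K$ is invertible whenever $\operatorname{rank}U=d$.

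On this open set, the potential (8) is nonnegative and has compact sublevel sets. It vanishes exactly when $UU^\top=I$ and $V=0$. Moreover,
$$X_i\mathcal D=|U^\top z_i|^2-|V^\top z_i|^2-|z_i|^2=r_i .$$

**First phase.** Along gradient flow, $\dot{\mathcal D}=-|r|^2/n$. So the flow stays in a compact set on which $K\succeq cI$. Since $\dot r=-Kr/n$, it converges exponentially to a point of $\Gamma$.

**Second phase.** We have $K_{ii}=4|z_i|^2(f_i+2|V^\top z_i|^2)$. Hence, on the set of interpolants,
$$\operatorname{tr}K=\text{const}+8R,\qquad R=\sum_i|z_i|^2|V^\top z_i|^2 .$$
The function $R$ is a positive definite quadratic form in $V$. At points of $\Gamma_3$, every $V$-direction is tangent to $\Gamma$. So $\Gamma_3$ is a Morse–Bott manifold of flattest interpolants.

The level-2 flow is $\dot x=-\frac{2\delta^2}n\nabla_\Gamma R$. Since $\nabla\mathcal D$ is tangent to $\Gamma$,
$$\dot{\mathcal D}=-\tfrac{2\delta^2}n\langle\nabla\mathcal D,\nabla R\rangle=-\tfrac{2\delta^2}nR .$$
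So this flow stays in a compact subset of $\Gamma$. Along it, $R$ is nonincreasing and integrable, and hence tends to zero. Near $\Gamma_3$ we have $|\nabla_\Gamma R|^2\asymp R$, so the flow converges exponentially to a point of $\Gamma_3$. Denote its limit map by $\Psi$.

**Third phase.** SGD preserves $\{V=0\}$. By Definition 3.3, we may therefore compute $\mathcal A_3$ in the model without $V$. That model satisfies Lemma D.1 with $c_i=2|z_i|^2$. So $\mathcal D(Y_3(t))$ has no martingale part and is nonincreasing. In particular, $Y_3$ stays in a compact set and does not explode.

Let $\kappa$ be a weak limit of the time averages of the laws of $Y_3(t)$. By Dynkin's formula, $\kappa(\mathcal A_3h)=0$ for every smooth $h$. Taking $h=\mathcal D$ shows that all brackets are tangent to $\Gamma_3$ on $\operatorname{supp}\kappa$. If $\varphi$ vanishes on $\operatorname{supp}\kappa$, taking $h=\varphi^2$ and using (7) then shows that every $[X_i,X_k]\varphi$ vanishes there too.

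For symmetric $B$, let $\varphi_B=\langle B,UU^\top-I\rangle$. Let $\mathcal W$ be the space of those $B$ for which $\varphi_B$ vanishes on $\operatorname{supp}\kappa$. It contains each $A_i$. The bracket $[X_i,X_k]$ is the vector field $U\mapsto\Omega_{ik}U$, where
$$\Omega_{ik}=4\langle z_i,z_k\rangle(z_kz_i^\top-z_iz_k^\top).$$
Since commutators have trace zero, $[X_i,X_k]\varphi_B=\varphi_{[B,\Omega_{ik}]}$.

The $\Omega_{ik}$ span the antisymmetric matrices, so $\mathcal W$ is invariant under conjugation by rotations. It contains a rank-one matrix, and therefore all symmetric matrices. Thus $UU^\top=I$ on $\operatorname{supp}\kappa$, and $\kappa(\mathcal D)=0$. By monotonicity, $\mathcal D(Y_3(t))\to0$ almost surely. Part (a) now follows from Theorem 4.2(c).

**Before the third phase.** By (A4), $\Psi\circ\Phi$ is a submersion from $\{\operatorname{rank}U=d\}$ onto $\Gamma_3$. The set $\{UU^\top=I\}$ has codimension $d(d+1)/2-n>0$ in $\Gamma_3$. So $\bar x=\Psi(\Phi(x))$ has positive error for almost every initialization $x$.

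Let $\eta^{-2}\ll k_\eta\ll\eta^{-3}$. In B.5, choose $t_\eta$ to grow so slowly that $k_3\le k_\eta$. By (22) with $j=3$ and the continuity of $Y_3$ at zero, $x_\eta(k_\eta)\to\bar x$ in probability. This proves (b). ∎
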